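# An Exponential Lower Bound for Network Simplex Methods That Violate Few Optimality Conditions

Claude

*Autonomous unpublished manuscript*

*Abstract* The primal-dual symmetric network simplex method keeps a primal feasible and a dual feasible spanning tree that differ in one arc. Muramatsu asked whether it runs in polynomial time. We show that it does not, and that no other choice of pivots helps unless the two trees may differ in almost linearly many arcs. For infinitely many $n$ we construct a transportation problem with $n$ nodes and at most $2n$ arcs, a starting point at which only one optimality condition fails, and a number $k\ge n/2^{O(\sqrt{\log n})}$ with the following property. Every method that starts there, changes the flow and the potential one at a time, and never violates more than $k$ optimality conditions needs at least $2^k$ steps. A corresponding bound holds for primal, dual and criss-cross pivoting through bases with fewer than $k/2$ infeasibilities. The number of violations and the exponent are both best possible up to a factor $n^{o(1)}$.

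## 1. Introduction

On a connected directed graph $G=(N,\mathcal A)$ with $n$ nodes, consider the uncapacitated minimum-cost flow problem and its dual:

$$\langle P\rangle\quad \min\sum_{(i,j)\in\mathcal A}c_{ij}x_{ij}\quad\text{subject to}\quad \sum_{l:(i,l)\in\mathcal A}x_{il}-\sum_{l:(l,i)\in\mathcal A}x_{li}=b_i\ \ (i\in N),\quad x\ge0,\tag{1.1}$$

$$\langle D\rangle\quad \max\sum_{i\in N}b_iy_i\quad\text{subject to}\quad z_{ij}:=c_{ij}-y_i+y_j\ge0\ \ ((i,j)\in\mathcal A).\tag{1.2}$$

Muramatsu [17] adapted the pivoting rule of Chen, Pardalos, and Saunders [6] to these problems. His procedure *primal-dual-pivot* keeps a primal feasible and a dual feasible tree that differ in one arc, so that a single complementarity condition is violated. His procedure *solve-network* starts from two trees at any distance and removes the violations one by one. He proved pseudopolynomial bounds and left open whether the procedures are polynomial.

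A more general question lies behind this one. The out-of-kilter method [13], the successive shortest path method and the procedures above all repair a violated optimality condition while disturbing few others. Scaling methods [11] are polynomial, but they relax conditions all over the network. Is this necessary? If only one condition is violated, how many others must be given up temporarily in order to repair it quickly?

We prove that the answer can be $n^{1-o(1)}$, and that below this threshold the repair takes $2^{n^{1-o(1)}}$ steps (Theorem 8). A step may replace the whole flow or the whole potential. It need not be monotone or preserve feasibility, and it may be chosen with knowledge of the optimum. The result therefore covers every rule that keeps two feasible trees close together. It also covers every sequence of pivots through bases with few infeasibilities (Corollary 9). The instances have integer data with $O(n\log n)$ bits. We do not bound the simplex method without such a restriction; on networks it has a polynomial version [18].

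The closest earlier result is due to Zadeh [22], whose networks force exponentially many successive shortest paths; see also Disser and Skutella [8]. Since *primal-dual-pivot* is a form of that method, we regard the exponential behavior of this one rule as implicit in Zadeh's work. For general linear programs, an exponential example for the rule was given in [10]. These examples concern a prescribed path. One can try to withstand $k$ violations by using $k+1$ copies of an example. Each copy then has only $n/(k+1)$ nodes, so this approach offers no more than $2^{O(n/k)}$ steps per copy. Our bound has no such trade-off. Lower bounds for other families of rules include those of Black [4] and Black and Xue [5] for shadow paths, and of Disser, Loho, Maat, and Mosis [7] for ranking-based rules. Paths that may violate some constraints have been studied for discrete constraint satisfaction problems [14, 15]. There the constraints can be chosen freely, whereas ours must be the optimality conditions of a flow problem.

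In our construction the node potentials simulate a circuit that converts a real input into a number with $n^{1-o(1)}$ bits. Violated conditions become faulty gates. Faults can change the output, but they cannot make it jump. As the input moves from 0 to 1, the output must therefore take exponentially many values, and one step can account for only polynomially many of them.

Several tools are borrowed.

- Computation on tensor products of Reed–Solomon codes goes back to Spielman [21]. Anshu, Breuckmann, Golowich, Nguyen, and Vazirani [1] showed that decoding one direction at a time tolerates almost linearly many adversarial faults. The test on axis-parallel lines goes back to [2]. We prove the versions we need because our wires carry real values.
- Masking and multiple thresholds are used to contain undecided signals in [12].
- Repeated averaging is the basic method of approximate agreement [9].
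- Replacing a node by an expander is from [19].

Section 2 simulates faulty circuits by networks, and Section 3 develops computation on encoded data. Section 4 constructs the converter, and Section 5 derives the lower bound.

Logarithms have base 2. For a spanning tree $\mathcal T$, we write $x(\mathcal T)$ and $y(\mathcal T)$ for its primal and dual basic solutions. An *infeasibility* of $\mathcal T$ is an arc with negative flow or negative dual slack. The *distance* between two trees is $|\mathcal T\setminus\mathcal T'|$. A primal feasible tree is *strongly feasible* if all its arcs with zero flow point towards a fixed root.

**Definition 1 State and Defect** *A state is any pair $(x,y)\in\mathbb R^{\mathcal A}\times\mathbb R^N$. Its defects are the nodes at which the equation in (1.1) fails, and the arcs with $x_{ij}<0$, $z_{ij}<0$ or $x_{ij}z_{ij}\ne0$.*

A state has no defect exactly when $x$ and $y$ are optimal.

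**Definition 2 $k$-Walk** *A $k$-walk is a finite sequence of states, each with at most $k$ defects, in which consecutive states have the same $x$ or the same $y$. Each transition is a step.*

## 2. Simulation of Faulty Circuits by Networks

Fix a tolerance $\eta>0$ such that $1/\eta$ is an even integer.

**Definition 3 Circuit** *A circuit has wires $0,1,2,\dots$. Wire 0 is the input, and every other wire $g$ is a gate. A gate has a list of $W_g$ probes and a margin $\mu_g\le W_g$, which is a power of two. A probe is a constant 0 or 1, or a pair $(h,\theta)$, where $h<g$ and $\theta\in(0,1)$ is a multiple of $\eta$. The size of the circuit is $\sum_gW_g$.*

**Definition 4 Run and Damage** *A run assigns a value $s_g\in[0,1]$ to each wire. The probe $(h,\theta)$ reads 1 if $s_h\ge\theta+\eta$, reads 0 if $s_h\le\theta-\eta$, and is otherwise undecided. A constant probe reads its constant. The gate $g$ works if $s_g=0$ whenever at least $(W_g+\mu_g)/2$ of its probes read 1, and $s_g=1$ whenever at least that many read 0. The damage of a set of gates is the sum of the margins of those that do not work.*

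We use two kinds of gates.

- A NAND gate of margin $\mu$ consists of $\mu$ copies of each of two probes and of the constant 0. From it we build NOT, AND and OR, probing wires at $1/2$ unless stated otherwise. A working AND has value 0 as soon as one argument reads 0, even if the other is undecided. Likewise, a working OR has value 1 as soon as one argument reads 1.
- A *counting gate* of margin $\mu$ and threshold $t$ consists of $M$ given probes, $M$ constants 1, and $2t+\mu$ constants 0. If it works, it has value 1 when at most $t$ of the given probes fail to read 0, and value 0 when at least $t+\mu$ of them read 1.

The network will come with a real function $\sigma_g(y)$ for each gate. A run *represents $y$ with loss $\varphi$* if there is a set of gates of total margin at most $\varphi$ outside which every gate $g$ works and satisfies $s_g=\sigma_g(y)$.

**Theorem 1** *There is a constant $C_0$ with the following property. Every circuit of size $S\ge2$ gives a connected transportation problem with $n$ nodes, where $S\le n=O(S\log S)$, at most $2n$ arcs, and integer data of $O(n\log(n/\eta))$ bits. It also gives spanning trees $\mathcal T_P,\mathcal T_D$ at distance one and continuous functions $\sigma_g$ such that:*

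1. *$\mathcal T_P$ is strongly feasible, $\mathcal T_D$ is dual feasible, and each has exactly one infeasibility.*
2. *If $(x,y)$ has at most $k$ defects, some run represents $y$ with loss $C_0(k+1)$.*
3. *The potentials $y(\mathcal T_P)$ and $y(\mathcal T_D)$ are represented with loss $C_0$ by runs with $s_0\le\eta$. The potential of any state without defects is represented with loss $C_0$ by a run with $s_0=1$.*
4. *As $y$ moves along a line segment, the set $\{g\mid\sigma_g(y)>1/2\}$ takes $O(n^3)$ values.*

We first describe the network.

*Links.* A *link* from $u$ to $u'$ with offset $c\ge0$ and strength $\kappa$ consists of a new node $\omega$ with demand $2\kappa$, an arc $(u,\omega)$ of cost $c$, and an arc $(u',\omega)$ of cost 0. It adds $\kappa$ to the supplies of $u$ and $u'$. The link is *intact* if neither $\omega$ nor its two arcs is a defect. In that case $f=x_{u\omega}-\kappa$ acts as a flow from $u$ to $u'$, and $|f|\le\kappa$. Since $z_{u\omega}-z_{u'\omega}=y_{u'}+c-y_u$, an intact link satisfies

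$$f=\kappa\ \text{ if }\ y_u>y_{u'}+c,\qquad f=-\kappa\ \text{ if }\ y_u<y_{u'}+c.\tag{2.1}$$

*Intervals.* Give the input the interval $[0,1)$. Taking the gates in order, give $g$ the next free interval of length $\mu_g$ that starts at a multiple of $\mu_g$. Fill the gaps with dummy gates having one constant probe, and pad with such gates until the total length is a power of two. This length is $O(S)$. Renumber the wires $0,\dots,g_{\max}$. They are the leaves of a binary tree of dyadic intervals. Put

$$\varepsilon_g=(2/\eta)^{g_{\max}+1-g},\qquad\rho(I)=\sum_{g\text{ in }I}\varepsilon_g.$$

Then $\sum_{g>h}\varepsilon_g\le\eta\varepsilon_h$.

*Skeleton.* Take a node $o$ and a node $e(I)$ for every interval $I$ of the tree. Order them with $o$ first, children before parents, and left subtrees before right subtrees. Define $a(\text{root})=o$. If $I$ has left child $I'$ and right child $I''$, define $a(I')=a(I)$ and $a(I'')=e(I')$.

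Each node $e(I)$ *owns* some links leading to earlier nodes. We write $Y(u)$ for the potential of a skeleton node, and specify a link to $u$ with offset $c$ by its *target* $Y(u)+c$.

- The node $\iota=e(0)$ owns one link, with target $Y(o)$.
- For a gate $g$, the node $e(g)$ owns $W_g$ links with target $Y(a(g))$, another $W_g$ with target $Y(a(g))+\varepsilon_g$, and one link per probe. The probe $(h,\theta)$ has target $Y(a(h))+\theta\varepsilon_h$. The constants 1 and 0 have targets $Y(a(g))$ and $Y(a(g))+\varepsilon_g$, respectively.
- For a non-leaf $I$, the node $e(I)$ owns $|I|$ links for each of the three targets $Y(a(I))$, $Y(a(I))+\rho(I)$ and $Y(e(I''))$.

There are $O(S\log S)$ such links. Those owned by $v$ have a common integer strength $\kappa_v$, chosen as one plus the total strength of the skeleton links owned by later nodes.

*Clusters.* There is a constant $d_0$ such that, on any number of nodes, some multigraph of maximum degree at most $d_0$ has at least $2|U|$ edges leaving each set $U$ of at most half the nodes. This follows by repeating the edges of bounded-degree expanders [16].

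Replace each skeleton node $v\ne o,\iota$ by a *cluster* with one node for each skeleton link at $v$. Join the cluster by such a multigraph, making every edge a link of offset 0 and strength $\kappa_v$. From now on $Y(v)$ is the lower median of the potentials in the cluster. We keep $Y(o)=y_o$ and $Y(\iota)=y_\iota$, and put

$$\sigma_g(y)=\bigl(Y(e(g))-Y(a(g))\bigr)/\varepsilon_g.$$

*The last node.* Add a node $w$ with demand $2\kappa_\iota$, and increase the supply of $\iota$ by the same amount. Add an arc $(\iota,w)$ of cost $\varepsilon_0$ and an arc $(o,w)$ of cost 0.

Every arc goes from a supply node to a demand node of degree two. The asserted bounds on the numbers of nodes, arcs and bits follow.

The next lemma says that $Y(v)$ is nearly a median of its targets. Suppose that $v\ne o,\iota$ owns $M$ links, of which $A^+$ have targets above $Y(v)$ and $A^-$ have targets below it. Put

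$$\operatorname{err}(v)=\max\{0,\ 2A^+-M,\ 2A^--M\}.$$

**Lemma 2** *In a state with at most $k$ defects, $\sum_v\operatorname{err}(v)=O(k)$. The sum is zero if the only defects are arcs at $w$.*

*Proof*: Call a cluster node *bad* if it is a defect or an end of a link that is not intact. Let the cluster of $v$ have $\beta_v$ bad nodes, so that $\sum_v\beta_v\le2k$. All links meeting this cluster have strength at most $\kappa_v$.

Let $U$ be the set of its nodes with potential above $Y(v)$, and add the conservation equations of the nodes of $U$ that are not bad. By (2.1), at least $2|U|-d_0\beta_v$ cluster edges each carry $\kappa_v$ out of these nodes. Flow can enter only through at most $d_0\beta_v$ edges from bad nodes and at most $|U|$ skeleton links. Hence $|U|\le2d_0\beta_v$. The same bound holds below $Y(v)$.

Call a cluster node *stray* if it is bad or its potential differs from $Y(v)$. The cluster has at most $(4d_0+1)\beta_v$ stray nodes. If $\lambda_v$ of the links owned by $v$ have a stray end, then $\sum_v\lambda_v\le(4d_0+1)\sum_v\beta_v$.

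Now add the equations of all nodes of the cluster that are not bad. At least $A^+-\lambda_v$ owned links have flow $-\kappa_v$, so the owned links contribute an outflow of at most $(M-2A^++2\lambda_v)\kappa_v$. Edges to bad nodes contribute at most $d_0\beta_v\kappa_v$, and links owned by later nodes contribute less than $\kappa_v$. The total is zero. By integrality,

$$2A^+-M\le2\lambda_v+d_0\beta_v.$$

The same argument applies to $A^-$. Summing over $v$ proves both assertions. $\square$

*Proof of Theorem 1*: Before $w$ is added, the problem has nonnegative costs and a strictly positive feasible flow, namely $f=0$ on every link. Perturb it by sending a small amount from every node to $o$, and take an optimal tree $\mathcal T$. This tree is optimal and strongly feasible for the unperturbed problem. Conservation at $\iota$ gives $|f|<\kappa_\iota$ on the link owned by $\iota$. Thus both arcs of that link lie in $\mathcal T$, and $y_\iota=y_o$.

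Put $\mathcal T_P=\mathcal T+\{(\iota,w)\}$ and $\mathcal T_D=\mathcal T+\{(o,w)\}$. The first tree is strongly feasible, and its only negative slack is $z_{ow}=-\varepsilon_0$. The second is dual feasible. It sends $2\kappa_\iota$ additional units through the link from $\iota$ to $o$, which makes exactly one flow negative. This proves assertion 1.

For assertion 2, call an interval $I$ *broken* if it is the input leaf or if $\operatorname{err}(e(I))\ge|I|$. By Lemma 2, the broken intervals have total length $O(k+1)$. If the root is broken, all gates together have margin $O(k)$ and there is nothing to prove. Assume that it is not.

If a non-leaf $I$ is not broken, then $Y(e(I))$ is the median of its three targets, since otherwise $2|I|$ targets would lie on one side. If a leaf $g$ is not broken, then $Y(e(g))$ lies between $Y(a(g))$ and $Y(a(g))+\varepsilon_g$, since otherwise $\operatorname{err}(e(g))\ge W_g\ge\mu_g$. In both cases

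$$0\le Y(e(I))-Y(a(I))\le\rho(I).\tag{2.2}$$

Take the maximal intervals among the parents of broken intervals, and let $\Phi$ be the set of gates inside them. Its total margin is $O(k+1)$. These maximal intervals and the leaves outside them partition the wires into *pieces*. Every broken interval lies strictly inside a piece, so neither a piece nor an ancestor of a piece is broken.

Let $I$ be a proper ancestor of a piece. Adding (2.2) for its two children gives $0\le Y(e(I''))-Y(a(I))\le\rho(I)$, and therefore $Y(e(I))=Y(e(I''))$. It follows that

$$Y(a(P'))=Y(e(P))\quad\text{for consecutive pieces }P,P'.\tag{2.3}$$

For a wire $h$ in the piece $P_h$, let $s_h$ be $(Y(e(P_h))-Y(a(h)))/\varepsilon_h$, truncated to $[0,1]$. If $g\notin\Phi$ is a gate, then $s_g=\sigma_g(y)$. For each $h<g$, (2.2) and (2.3) give

$$Y(e(P_h))\le Y(a(g)),\qquad Y(a(g))+\varepsilon_g\le Y(e(P_h))+\eta\varepsilon_h.$$

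Hence a probe of $g$ that reads 1 has target at most $Y(a(g))$, and a probe that reads 0 has target at least $Y(a(g))+\varepsilon_g$.

Suppose that $j\ge(W_g+\mu_g)/2$ probes read 1 but $s_g>0$. Then at least $W_g+j$ of the $3W_g$ targets lie below $Y(e(g))$. This gives $\operatorname{err}(e(g))\ge2j-W_g\ge\mu_g$, a contradiction. The other case is symmetric. So $g$ works, and assertion 2 follows.

In the states of assertion 3, all errors vanish by Lemma 2. The piece containing the input is then $[0,2)$. For the two initial trees we have $y_\iota=y_o$, so $s_0\le\varepsilon_1/\varepsilon_0\le\eta$. In a state without defects we have $x_{\iota w}>0$, because the links at $\iota$ have total strength less than $2\kappa_\iota$. Then $z_{\iota w}=0$ and $z_{ow}\ge0$ give $y_\iota\ge y_o+\varepsilon_0$, so $s_0=1$.

Finally, along a segment any two node potentials change order at most once. The segment thus splits into at most $n^2$ parts on which all medians, and hence all $\sigma_g$, are affine. There are at most $n$ gates, which proves assertion 4. $\square$

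## 3. Computation on Encoded Data

Let $\nu$ be a sufficiently large integer, and put

$$B=2^\nu,\qquad q=8B,\qquad Q=B^2,\qquad\eta=1/(4Q).$$

Let $\mathbb F$ be the field with $q$ elements, and fix $H\subset\mathbb F$ with $|H|=B$. In this section we fix a *level* $\ell\in\{0,\dots,\nu\}$ and put $d=\ell+30$. Then $d\le2\nu$ and $8^d\le B^6$. Constants in $O(\cdot)$ do not depend on $\nu$ or $\ell$.

Gates have margin 1 unless they are called *heavy*, in which case they have margin $B^\ell$. If the damage is less than $B^\ell$, every heavy gate works.

A *message* is a function $H^d\to\mathbb F$. Its *codeword* is its extension to $\mathbb F^d$ as a polynomial of degree less than $B$ in each variable. Distinct codewords differ on a fraction at least $(7/8)^d\ge1/B$ of the points. By a *line* we always mean a line parallel to an axis.

**Definition 5 Register** *A register has $\log q$ wires for each point of $\mathbb F^d$. A wire shows 0 if its value is at most $1/3$, and shows 1 if its value is at least $2/3$. The register holds a message if it shows the symbols of the codeword at all but a fraction $B^{-7}$ of the points. It holds the message firmly if its wires have exactly the correct values 0 and 1 at all but a fraction $B^{-17}$ of the points.*

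A register holds at most one message.

**Lemma 3** *Let $X_0,\dots,X_j\subseteq\mathbb F^j$, and let $\Lambda_i$ be a union of lines in direction $i$. Suppose that every line in direction $i$ that meets $X_i$ lies in $\Lambda_i$ or contains at least $q/4$ points of $X_{i-1}$. If $|X_0|<8^{-j}q^j$, then $|X_j|\le8^j\sum_i|\Lambda_i|$.*

*Proof*: Put $E_0=X_0$ and $Z_0=\emptyset$. Let $E_i$ be the union of the lines in direction $i$ with at least $q/8$ points in $E_{i-1}$. Define $Z_i$ from $Z_{i-1}$ in the same way, and add $\Lambda_i$ to it. By induction, $X_i\subseteq E_i\cup Z_i$. Also $|E_i|\le8|E_{i-1}|$ and $|Z_i|\le8|Z_{i-1}|+|\Lambda_i|$. Membership in $E_i$ does not depend on the first $i$ coordinates. Since $|E_j|<q^j$, the set $E_j$ is empty. $\square$

**Lemma 4** *There is a circuit of size $B^{\ell+O(1)}$ that reads a register and has one output, called its test wire. If its damage is less than $B^\ell$, then:*

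1. *The test wire has value 1 if the register holds a message firmly.*
2. *If the test wire is positive, the register holds a message.*

*Proof*: For $u:\mathbb F^j\to\mathbb F$, let $\beta(u)$ be the sum, over the $j$ directions, of the fraction of lines on which $u$ is not a polynomial of degree less than $B$. We claim that if $\beta=\beta(u)\le64^{-j}/B$, then $u$ differs from a codeword on a fraction at most $8^j\beta$ of the points.

For $j=1$ we have $\beta=0$. For $j>1$, at least $q/2\ge B$ of the hyperplanes with fixed last coordinate have $\beta$-value at most $2\beta$. Apply the induction hypothesis to $B$ of them, and interpolate the resulting codewords in the last direction. A line in that direction agrees with the interpolant if $u$ has degree less than $B$ on it and agrees in these $B$ hyperplanes. The fraction of disagreements is therefore at most $\beta+2B8^{j-1}\beta<8^{-j}$.

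If $u$ has degree less than $B$ on a line and disagrees somewhere on it, then it disagrees in more than $q-B$ points of that line. Lemma 3, with every $X_i$ equal to the set of disagreements, now proves the claim.

Call a line of the register *objectionable* if one of its wires shows no bit, or if its symbols do not form a polynomial of degree less than $B$. For each line, take the OR of a Boolean circuit checking the second condition and of the conditions that a wire lies between $1/4$ and $3/4$. This circuit has size $q^{O(1)}$. If its gates work, it outputs 1 on an objectionable line, and 0 on a line with the exact values of a codeword.

Feed these outputs to a heavy counting gate with threshold $t=q^{d-1}B^{-14}/2$. If the register holds a message firmly, at most $dq^dB^{-17}+B^\ell\le t$ outputs fail to read 0. This proves assertion 1.

If the test wire is positive, fewer than $t+2B^\ell\le q^{d-1}B^{-14}$ lines are objectionable. At most a fraction $B^{-14}$ of the points then show no symbol. Filling them arbitrarily gives a function $u$ with $\beta(u)\le B^{-14}\le64^{-d}/B$. By the claim, the register shows a codeword outside a fraction $B^{-8}+B^{-14}\le B^{-7}$ of the points. $\square$

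Order $H^d$ lexicographically, with the last coordinate most significant. A message is read as a bit string by taking each nonzero entry as 1. A bit string is written as a message by appending zeros.

Call a Boolean function *easy* if it has an ordinary NAND circuit with fan-in and fan-out at most two, depth at most $B$, and at most $B^{\ell+2}$ inputs, constants and gates. Addition, comparison and multiplication of $O(B^\ell)$-bit integers have circuits of size $B^\ell\nu^{O(1)}$ and depth $\nu^{O(1)}$; for multiplication see [20]. Thus $O(B)$ such operations and selections, arranged in $O(\nu)$ stages, form an easy function.

**Lemma 5** *Suppose that an easy function takes its arguments from a bounded number of registers, and returns a string and a bounded number of further bits. There is a circuit of size $B^{\ell+O(1)}$ with the following property. If the input registers hold messages and the damage is $\varphi<B^\ell$, then its output register has exactly the values of the codeword of the string outside at most $B^8\varphi$ points. The further bits are the exact values of heavy gates.*

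*Proof*: We first construct a *basic operation*. It forms the pointwise sum or product of two messages, either of which may be constant. It then applies $T_1\otimes\cdots\otimes T_d$, for given linear maps $T_i:\mathbb F^H\to\mathbb F^H$.

Form the sum or product separately at each point of $\mathbb F^d$. Then, for $i=1,\dots,d$, treat every line in direction $i$ as follows. Decode it to a polynomial of degree less than $2B$, restrict to $H$, apply $T_i$, and extend with degree less than $B$. Without errors, each intermediate table has degree less than $2B$ in every variable, and the last table is the desired codeword. Reed–Solomon decoding gives a Boolean circuit of size $q^{O(1)}$ for one line that corrects any set of fewer than $q/4$ wrong symbols.

A wrong symbol may leave a probe undecided, which a Boolean decoder need not tolerate. Let $M=q\log q$ be the number of wires on a line. Use $3M$ copies of the line circuit, probing the input at $3M$ distinct multiples of $1/Q$ in $(0.4,0.6)$. Each wire is undecided for at most one copy. At least $2M$ copies therefore receive Boolean inputs, which are correct wherever the line shows the correct symbol. For each output bit, take the majority by a counting gate and a NOT. If all these gates work and fewer than $q/4$ symbols are not shown correctly, the whole output line is exact.

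Let $X_0$ be the set of points where the initial sum or product is not exact, and let $X_i$ be the corresponding set after direction $i$. Then $|X_0|\le2B^{-7}q^d+\varphi<8^{-d}q^d$. Apply Lemma 3, with $\Lambda_i$ the union of the lines whose circuits contain a gate that does not work. We get

$$|X_d|\le8^dq\varphi\le B^8\varphi.$$

In particular, the output holds its message, so basic operations can be composed.

Every permutation of $H^d$ is a product of $2d-1$ permutations, each changing only one coordinate. This is the rearrangement theorem for Clos–Beneš networks [3]. A permutation changing one coordinate is a sum of $B$ cyclic shifts in that direction, each multiplied by a constant 0/1 message. Thus any injective rearrangement of selected entries takes $O(dB)$ basic operations.

Raise the input entries to the power $q-1$ to obtain bits. Give each input, constant and gate of the NAND circuit its own point of $H^d$. Let $Z_0$ have the inputs and constants at their points and zeros elsewhere, and let $\Gamma$ be the indicator of the gate points. Starting with $Z=Z_0$, repeat $B$ times

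$$Z\leftarrow Z_0+\Gamma\cdot\bigl(1+(\Pi_1Z)\cdot(\Pi_2Z)\bigr).$$

Here $\Pi_1$ and $\Pi_2$ fetch the two arguments of each gate. Each is a sum of two injective rearrangements, because the fan-out is at most two. The field has characteristic 2, so this evaluates the circuit. One more rearrangement produces the output string.

For each further bit, choose the maps $T_i$ so as to copy that entry to all points. A heavy counting gate with threshold $q^d/2$ and a heavy NOT recover the bit. In total there are $B^{O(1)}$ basic operations, each of size $B^{\ell+O(1)}$. $\square$

Put $L_\ell=64(B/8)^\ell$ and $p=5L_\ell$. A *number* of level $\ell$ is a multiple of $2^{-p}$ in $[0,1]$, written with $p+1$ bits. An arbitrary message is read as a number by taking its first $p+1$ bits and replacing values above 1 by 1.

A register cannot hold a message throughout a continuous change from one codeword to another. We therefore use several registers, so that one can be rewritten while another is in use.

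**Definition 6 List** *A list has a bounded number of slots, each with a control wire and a register. A slot is live if its control is positive. The list is proper if some control equals 1 and every live slot firmly holds the message of a number. These numbers are live, and their maximum minus their minimum is the spread.*

**Lemma 6** *Let $s\in[0,1]^j$ be the values of a bounded number $j$ of wires. For each grid point $r\in\{0,1/Q,\dots,1\}^j$, let an easy function of a bounded number of registers return a slot and a number $v(r)$. The function and the registers may depend on $r$. Call $r$ near if $\|r-s\|_\infty<3/Q$.*

*There is a circuit of size $B^{\ell+O(1)}$ that outputs a list and has the following property. Suppose that its damage is less than $B^\ell$, that all registers used by near points hold messages, and that near points returning the same slot return the same number. Then the list is proper, and every live number is $v(r)$ for some near $r$.*

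*Proof*: There are $B^{O(1)}$ grid points. For each of them, use Lemma 5 to compute a register for $v(r)$ and bits $\chi_{r,i}$ indicating whether the returned slot is $i$.

Using heavy gates and probes at distances $1.5/Q$ and $2.5/Q$ from the coordinates of $r$, construct wires $\alpha_r$ and $\alpha'_r$ such that:

- $\alpha_r=1$ if $\|r-s\|_\infty\le1/Q$, and $\alpha_r=0$ if $\|r-s\|_\infty\ge2/Q$;
- $\alpha'_r=1$ if $\|r-s\|_\infty\le2/Q$, and $\alpha'_r=0$ if $\|r-s\|_\infty\ge3/Q$.

Thresholds outside $(0,1)$ are omitted. The control of slot $i$ is $\bigvee_r(\alpha_r\wedge\chi_{r,i})$, computed by heavy gates. Each wire of its register is $\bigvee_r(\alpha'_r\wedge\chi_{r,i}\wedge\zeta_r)$, where $\zeta_r$ is the corresponding wire for $v(r)$.

Some $r$ has $\alpha_r=1$, so some control is 1. If slot $i$ is live, then some $r$ with $\|r-s\|_\infty<2/Q$ returns this slot, and $\alpha'_r=1$ for that point. Points that are not near, and near points returning other slots, contribute zeros. All remaining points give the same codeword.

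The register of slot $i$ is therefore exact, except where the register of a near point is inexact or a merging gate does not work. This concerns at most $(B^8+1)B^\ell\le B^{-17}q^d$ points. $\square$

## 4. A Fault-Tolerant Converter

Put $R_\ell=(B/2)^\ell$.

**Theorem 7** *For $0\le\ell\le\nu$ there is a circuit $K_\ell$ of size at most $4^\ell B^{\ell+O(1)}$ that has one input and outputs a list of level $\ell$ with four slots. In every run in which the damage of $K_\ell$ is less than $R_\ell$:*

1. *The list is proper and has spread at most $2^{-L_\ell}$.*
2. *All live numbers are 0 if the input is at most $1/3$, and all are 1 if it is at least $2/3$.*

The circuit has the following form. Its subcircuits only supply coefficients for an average, so even a completely corrupted subcircuit cannot push the average outside the current range.

**procedure** *convert*$(\ell,s)$  
**begin**  
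  Form a first list from $s$;  
  **if** $\ell>0$ **then repeat** $B$ **times**  
  **begin**  
    Apply *convert*$(\ell-1,\cdot)$ to each of the four controls;  
    Average the live numbers, using the results as coefficients;  
    Reduce the resulting list to four slots;  
  **end**  
**end**

*Proof*: We use induction on $\ell$. Since $R_\ell\le B^\ell$, the damage assumptions of Section 3 hold at level $\ell$. All functions passed to Lemma 6 below are easy. Where their description makes no sense for a point that is not near, they may be defined arbitrarily.

*The first list.* Apply Lemma 6 to the input wire. For a grid point $r$, truncate $5r-2$ to $[0,1]$, multiply by $2^{64}$, and round down to an integer $h$. Return the number $2^{-64}h$ in slot $h\bmod2$. Near points give integers that differ by at most one. We obtain a proper list of spread at most $2^{-64}$ that satisfies assertion 2. This settles $\ell=0$.

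Now let $\ell\ge1$, and put $\gamma=L_{\ell-1}/8$. Then $\gamma\ge8$, $L_\ell=\gamma B$ and $p=5\gamma B$. Consider a round that starts with a proper list of spread $\Delta$. Let its controls be $\xi_1,\dots,\xi_4$, and let $v_i$ be the number in a live slot $i$.

*Averaging.* Give $\xi_i$ as input to a new copy of $K_{\ell-1}$, for $i=1,\dots,4$. Call the round *good* if each copy has damage less than $R_{\ell-1}$.

View each of the 16 output registers as a register of level $\ell$ by repeating it in the last direction. If it held a number firmly, it now firmly holds a message that begins with that number. Apply Lemma 4 at level $\ell$ to these registers. Then apply Lemma 6 to the four wires $\xi_i$, the 16 controls of the copies, and the 16 test wires. A grid point $r$ acts as follows.

1. Let $J$ be the set of those $i$ for which the coordinate of $r$ belonging to $\xi_i$ is at least $1/6$.
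2. For each copy $i$, choose the first slot whose control has the largest coordinate in $r$. If the coordinate of its test wire is at least $1/2$, read a number $u_i$ of level $\ell-1$ from its register. Otherwise put $u_i=0$.
3. Start with $v=v_{\min J}$. For $i\in J$ in increasing order, replace $v$ by $(1-u_i)v+u_iv_i$.
4. Return $v$, rounded down to a multiple of $2^{-p}$. The slot records $J$, the four chosen slots, and the four decisions about test wires.

There are $2^{16}$ slots, and equal slots give equal numbers. For a near point, $J$ is a nonempty set of live slots, and every tested register that is read has a positive test wire. By Lemmas 4 and 6, the new list is proper. Its live numbers lie between the least and the greatest old live number. This holds whatever happens inside the four copies.

Suppose that the round is good and $r$ is near. The chosen slot of copy $i$ has control greater than $1-6/Q$. It is live, so its test wire is 1, and $u_i$ is a live number of that copy. If $i\notin J$, then $\xi_i\le1/3$, and $u_i=0$ by induction.

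Fix $i_0$ with $\xi_{i_0}=1$. Then $i_0\in J$ and $u_{i_0}=1$. Before rounding, $v$ is therefore obtained from $v_{i_0}$ by making the update in item 3 for every live $i>i_0$. This is one function of at most three of the $u_i$, the same for all near points. On the unit cube its partial derivatives have absolute value at most $\Delta$. By induction, each $u_i$ varies by at most $2^{-8\gamma}$ over the near points. The new spread $\Delta_1$ thus satisfies

$$\Delta_1\le\Delta\ \text{ in every round},\qquad\Delta_1\le3\cdot2^{-8\gamma}\Delta+2^{-p}\ \text{ in a good round}.\tag{4.1}$$

*Reduction.* Put $\delta_i=2^{-i\gamma}$ for $0\le i\le5B$, so that $\delta_{5B}=2^{-p}$. Apply Lemma 6 to the controls of the new list. For a grid point $r$ and $1\le i\le5B$, let $S_i(r)$ be the set of slots whose coordinate in $r$ is at least $1-6i/Q$.

Let $i(r)$ be the largest $i$ for which the numbers in $S_i(r)$ differ by at most $\delta_i/4$. Let $h(r)\delta_{i(r)}$ be a multiple of $\delta_{i(r)}$ nearest to the least of those numbers. If there is no such $i$, put $i(r)=h(r)=0$. Return $h(r)\delta_{i(r)}$ in the slot

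$$\bigl(i(r)\bmod2,\ h(r)\bmod2\bigr).$$

Fix a slot with control 1, and let $v^*$ be its number. For near $r$, every $S_i(r)$ contains this slot and consists of live slots. Hence the returned number is within $\frac34\delta_{i(r)}$ of $v^*$ if $i(r)\ge1$, and within $\delta_0=1$ otherwise.

If $r$ and $r'$ are near, then $S_{i-1}(r')\subseteq S_i(r)$ for $i\ge2$. It follows that $|i(r)-i(r')|\le1$. If the two points return the same slot, parity gives $i(r)=i(r')$. The bound on the distance from $v^*$ then gives $|h(r)-h(r')|\le1$, and parity gives $h(r)=h(r')$. So Lemma 6 yields a proper list with four slots.

Let $i^*$ be the largest index with $i^*=0$ or $\delta_{i^*}\ge4\Delta_1$. Every near point has $i(r)\ge i^*$, so the resulting spread $\Delta'$ is at most $2\delta_{i^*}$. Either $i^*=5B$, or $\delta_{i^*}<2^{\gamma+2}\Delta_1$. Therefore

$$\Delta'\le2^{\gamma+3}\Delta_1+2\cdot2^{-p}.\tag{4.2}$$

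If all live numbers are 0, or all are 1, then both averaging and reduction preserve this. Assertion 2 follows.

*The $B$ rounds.* By (4.1) and (4.2),

$$\Delta'\le4^\gamma(\lambda\Delta+2^{-p}),$$

where $\lambda=2^{-8\gamma}$ in a good round and $\lambda=1$ otherwise. The total damage is less than $(B/2)R_{\ell-1}$, so more than $B/2$ rounds are good. The final spread is at most

$$4^{\gamma B}\bigl(2^{-4\gamma B}+B\,2^{-5\gamma B}\bigr)\le2^{-\gamma B}=2^{-L_\ell}.$$

The circuit consists of $4B$ copies of $K_{\ell-1}$ and further gates of total size $B^{\ell+O(1)}$. This gives the size bound. $\square$

## 5. Application to the Network Simplex Method

We can now prove the main result.

**Theorem 8** *There is a constant $C$ with the following property. For infinitely many $n$ there are a connected transportation problem with $n$ nodes, at most $2n$ arcs and integer data of $O(n\log n)$ bits, two spanning trees $\mathcal T_P,\mathcal T_D$ at distance one, and an integer*

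$$k\ge n/2^{C\sqrt{\log n}}$$

*such that:*

1. *$\mathcal T_P$ is strongly feasible, $\mathcal T_D$ is dual feasible, and each has exactly one infeasibility.*
2. *Every $k$-walk that starts with the potential $y(\mathcal T_P)$ or $y(\mathcal T_D)$ and ends in a state without defects has at least $2^k$ steps.*

*Proof*: Apply Theorem 1 to $K_\nu$. Since $4^\nu=B^2$ and $K_\nu$ contains a gate of margin $B^\nu$, we have $B^\nu\le n\le B^{\nu+O(1)}$. In particular $\nu\le\sqrt{\log n}$. Put $k=B^{\nu-3}$. Then $k\ge n/2^{O(\nu)}$, and

$$R_\nu=B^2k,\qquad L_\nu=64k.$$

Only assertion 2 remains to be proved.

Take such a walk with $M$ steps, and join its potentials by segments to obtain a path $y(\tau)$, $0\le\tau\le M$. Consider a step with fixed $x$. A node or arc that is not a defect at either end of the step is not a defect in between, because $z$ is affine. So every $y(\tau)$ belongs to a state with at most $2k$ defects.

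By Theorem 1, each $y(\tau)$ is represented by a run with loss $C_0(2k+1)<R_\nu$. Fix such a run for each $\tau$. At the two ends, take runs with $s_0\le\eta$ and $s_0=1$. By Theorem 7, the output list is always proper and has spread at most $2^{-64k}$. Its live numbers are 0 at $\tau=0$ and 1 at $\tau=M$.

The runs need not depend continuously on $\tau$, but the functions $\sigma_g(y(\tau))$ do. The four controls have margin $B^\nu>R_\nu$, so they always equal these functions. Thus a live slot remains live in a neighborhood of $\tau$.

In its register, the functions $\sigma_g(y(\tau))$ have exactly the values of the codeword outside at most $B^{-17}q^d+R_\nu<q^d/(2B)$ points, where $d=\nu+30$. This is less than half the distance between codewords. We draw two conclusions.

- The number in a live slot is determined by the slot and the set $\{g\mid\sigma_g(y(\tau))>1/2\}$.
- The number is constant near $\tau$. Indeed, at nearby times every $\sigma_g$ has moved by less than 1, so the two codewords agree outside their two exceptional sets.

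Let $V$ be the finite set of numbers that are live at some time. It contains 0 and 1. Suppose that consecutive elements $v<v'$ of $V$ differ by more than $2^{-64k}$. Consider the times at which some live number is at most $v$, and the times at which some live number is at least $v'$. These two sets are nonempty, disjoint and relatively open, and they cover $[0,M]$. This is impossible. Hence $|V|>2^{64k}$.

By assertion 4 of Theorem 1, each step contributes only $O(n^3)$ elements to $V$. Therefore $M\ge2^{64k}/O(n^3)\ge2^k$ for large $\nu$. $\square$

**Corollary 9** *The problems of Theorem 8 have the following properties.*

1. *A method that starts from $(\mathcal T_P,\mathcal T_D)$, changes one tree at a time, and keeps a primal feasible and a dual feasible tree at distance at most $k$, needs at least $2^k$ changes before both basic solutions are optimal.*
2. *A sequence of single arc exchanges from $\mathcal T_P$ or $\mathcal T_D$ to an optimal tree, in which every tree has fewer than $k/2$ infeasibilities, has at least $2^{k-1}$ exchanges.*

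*Proof*: If $\mathcal T$ is primal feasible and $\mathcal T'$ is dual feasible, all defects of $(x(\mathcal T),y(\mathcal T'))$ lie in $\mathcal T\setminus\mathcal T'$. This proves assertion 1.

For assertion 2, replace an exchange from $\mathcal T$ to $\mathcal T'$ by two steps through $(x(\mathcal T'),y(\mathcal T))$. A defect of that state is an infeasibility of one of the two trees, or the entering arc. There are at most $k$ of these. $\square$

On the pair $(\mathcal T_P,\mathcal T_D)$, the procedure *solve-network* amounts to one call of *primal-dual-pivot*. Assertion 1 shows that both take at least $2^k$ pivots, although the input has length polynomial in $n$. This answers the question in [17].

Both parameters of Theorem 8 are close to best possible. If $2n$ defects are allowed, there is no restriction on the trees, and any optimal tree can be reached by at most $n-1$ exchanges. For the exponent, Lemma 5 of [17] says that *primal-dual-pivot*, started with a strongly feasible primal tree and using the leaving arc rule given there, never makes $2n$ consecutive degenerate primal pivots. Each nondegenerate primal pivot decreases the flow on the difference arc, and that flow is a sum $\sum_{i\in U}b_i$ over a set of nodes. Primal and dual pivots alternate. So there is always a 1-walk with $O(n2^n)$ steps from such a pair.

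## 6. Concluding Remarks

We have constructed sparse transportation problems, each with a starting point that violates one optimality condition, on which:

1. Changing flows and potentials one at a time takes $2^{n^{1-o(1)}}$ steps, unless $n^{1-o(1)}$ conditions are violated at some moment.
2. The primal-dual symmetric network simplex method is not polynomial, and it cannot be made polynomial by changing its rule while keeping the two trees within distance $n^{1-\epsilon}$, for any fixed $\epsilon>0$.
3. Every polynomially long sequence of pivots from either initial tree to an optimal tree passes through a tree with $n^{1-o(1)}$ infeasibilities.

The result counts violated conditions and ignores the amounts by which they are violated. It does not restrict methods that relax all conditions slightly, such as scaling and interior-point methods. The constant $C$ obtained here is very large, so the construction says little about problems of practical size.

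It remains open whether there are problems that require $2^{\Omega(n)}$ steps when a constant fraction of the conditions may be violated. Our networks also rely on expanders, and we do not know the best bound for planar networks.
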